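# When Does a Locally Connected Neural Network of Given Width Fit the Data? An Exact Entanglement Condition and Its Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Which data distributions can a given neural network model? For a locally connected network over $N$ features, Alexander, De La Vega, Razin and Cohen gave a necessary condition and a sufficient condition, both based on quantum entanglement under canonical partitions. The two are far apart, and we show that every condition based on entanglement spectra must lose a factor of order $N$. We introduce the *entanglement defect*, which also accounts for compatibility between partitions, and prove that it equals the least squared error attainable at width $R$. Our main result is that, for fixed $R$ and $\eta$, the defect can be evaluated within a factor $1+\eta$ in polynomial time, and a width $R$ network with that error can be constructed. The best previous polynomial-time guarantees at the same width were a factor $R+1$ or an additive error. We also prove that every constant factor is NP-hard when the width is part of the input. For trees of unbounded arity, we prove that the factor $R+1$ cannot be lowered below $R$ (for $R\ge4$) unless P = NP.

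## 1 Introduction

A theory of deep learning should be able to tell, from the data, whether a given architecture can succeed. For locally connected neural networks, the question can be approached through physics. A certain such network is equivalent to a tree tensor network, and its achievable accuracy is governed by how well it fits a tensor built from the data.

Alexander et al. [1] related this fit to quantum entanglement. Let $\mathcal A$ be a unit norm tensor with $N$ axes, and let $QE(\mathcal A;K)$ be its entanglement under a partition $(K,K^c)$. Their main theorems state that a network of width $R$ fits $\mathcal A$ to within $\epsilon\le 1/4$

$$\text{only if}\quad QE(\mathcal A;K)\le \ln R+2\epsilon\ln D_K+2\sqrt{2\epsilon}\quad\text{for all canonical }K,\tag{1}$$

$$\text{and if}\quad QE(\mathcal A;K)\le \frac{\epsilon^2\ln R}{2N-3}\quad\text{for all canonical }K.\tag{2}$$

Here $D_K$ is the dimension of the smaller side of the partition. As $N$ grows, the threshold in (2) tends to zero while the one in (1) stays above $\ln R$. Tensors between the thresholds are left undecided.

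In this paper we close the gap. We first show that no function of the entanglement spectra can do so, because the spectra do not record whether truncations at different partitions are compatible. We then define the entanglement defect, a sum over the tree of local incompatibilities between rank $R$ truncations. *A width $R$ network fits $\mathcal A$ to within $\epsilon$ if and only if the defect is at most $\epsilon^2$.*

An exact condition is of interest only if it can be checked. We show how to evaluate ours within a factor $1+\eta$, without enlarging the width, in time that does not depend on $\epsilon$. The table compares this with earlier guarantees. In it, $E_R$ is the least squared error at width $R$, and $D$ is the largest axis length.

| Source | Width of fit | Squared error | Time as a function of $N$ |
|---|---|---|---|
| [9], underlying (2) | $R$ | $(2N-3)E_R$ | polynomial |
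| [13], tensor trains | $\tilde O(NR/\eta)$ | $(1+\eta)E_R$ | polynomial |
| [13], tensor trains | $R$ | $(1+\eta)E_R$ | exponential |
| [4] | $S\ge R$ | $\frac{S+1}{S+1-R}E_R$ | polynomial |
| [4] | $R$ | $E_R+\alpha$ | polynomial for fixed $R,D,\alpha$ |
| **Theorem 2** | $R$ | $(1+\eta)E_R$ | polynomial for fixed $R,\eta$ |

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 presents the condition and its evaluation, and Section 5 applies them to classification. Section 6 shows that width and arity must be bounded for efficient evaluation. Section 7 concludes. Complete proofs are in Appendix A.

## 2 Related Work

The correspondence between neural networks and tensor networks was developed in [5, 11]. Alexander et al. [1] brought the data distribution into it, and we adopt their setting. Their sufficient condition rests on the hierarchical singular value decomposition [9]. That method loses a factor linear in $N$ in squared error, as do its counterparts for tensor trains [14] and the Tucker format. For the standard Tucker algorithms the loss is known to be attained [7]. Improving such factors in polynomial time was posed as an open problem in [3]. Mahankali, Woodruff and Zhang [13] reach a factor $1+\eta$ by letting either the width grow with $N$ or the time grow exponentially.

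The closest work is that of Cedillo Vayson de Pradenne and Cotler [4], who prove two relevant results for tensor trains and extend their methods to trees.

- They use singular value shrinkage, in the manner of Frequent Directions [8, 12], to obtain the factor $(S+1)/(S+1-R)$ at width $S$. At the original width this is $R+1$.
- They combine shrinkage with dynamic programming, in the tradition of [2, 15], to obtain additive error $\alpha$ at width $R$. For tensor trains the exponent of $N$ is $O(R^2/\alpha^2+DR^2)$.

To resolve a threshold $\epsilon^2$ within a factor $1+\eta$, the second result needs $\alpha\approx\eta\epsilon^2$. Its exponent therefore diverges as the desired fit becomes accurate.

We use the shrinkage procedure of [4] and their plan of compressing and then running a dynamic program. Neither is our contribution, and Lemma 3(a) below is their bound. The new ingredients are those that make the error relative:

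- the exact formula of Theorem 1;
- a compression estimate that scales with the error (Lemma 3(b));
- a discretization whose size is independent of the error (Lemma 4).

For tensor trains our exponent is $O(R^2/\eta^2)$, so Theorem 2 also yields the additive guarantee of [4, Theorem 2.5] with $D$ removed from the exponent.

## 3 Preliminaries

**Notation.** Norms and inner products are Euclidean unless marked. The spectral and trace norms are $\|\cdot\|_{op}$ and $\|\cdot\|_1$, and $\preceq$ is the positive semidefinite order. For a symmetric matrix $H$, let $H_+$ be its positive part, and set

$$\operatorname{tr}_+H:=\operatorname{tr}H_+=\max_{0\preceq Q\preceq I}\operatorname{tr}(QH).$$

The function $\operatorname{tr}_+$ is monotone, subadditive and bounded by the trace norm.

### 3.1 Tensors and Tensor Networks

Let $\mathcal A\in\mathbb R^{D_1\times\cdots\times D_N}$, with $N\ge2$ and $D:=\max_nD_n$. For $K\subseteq[N]$, write $[\![\mathcal A;K]\!]$ for the matrix whose rows are indexed by the axes in $K$ and whose columns are indexed by the rest. An operator on the axes in $K$ acts on $\mathcal A$ by multiplying this matrix from the left.

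A *tree* is a family $\mathcal T$ of nonempty proper subsets of $[N]$, any two of which are nested or disjoint. In particular $|\mathcal T|\le2N$. Its *nodes* are its members and the *root* $[N]$. The *children* of a node are the maximal members strictly inside it. We assume that each node has at most one axis lying in none of its children. The *arity* $b\ge1$ is the largest number of children of a node. Define

$$\mathrm{TN}_R:=\{\mathcal W:\operatorname{rank}[\![\mathcal W;K]\!]\le R\text{ for all }K\in\mathcal T\},\qquad E_R(\mathcal A):=\min_{\mathcal W\in \mathrm{TN}_R}\|\mathcal A-\mathcal W\|^2 .$$

The closed cone $\mathrm{TN}_R$ consists of the tensors generated by a tensor network on $\mathcal T$ whose inner edges have length $R$, called the *width* [9, 14].

The locally connected tensor network of [1] has $N=2^L$ and uses the *canonical tree*. Its members are the dyadic intervals $\{2^l(n-1)+1,\dots,2^ln\}\subsetneq[N]$, and they induce the *canonical partitions*. Here $b=2$. Other examples are the networks of [1] for $P$-dimensional data ($b=2^P$), tensor trains (prefixes of $[N]$, $b=1$), and the Tucker format (singletons, $b=N$).

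Running times of our algorithms count real arithmetic operations, with exact singular value decompositions available at polynomial cost.

### 3.2 Quantum Entanglement

The *entanglement spectrum* of $\mathcal A$ under $K$ is the list of squared singular values of $[\![\mathcal A;K]\!]$. Its entropy, after normalization, is $QE(\mathcal A;K)$. For a symmetric operator $G$ on the axes in $K$, let

$$\rho_K(G):=[\![\mathcal A;K]\!]^\top\, G\,[\![\mathcal A;K]\!].$$

A *filter* is an operator with $0\preceq G\preceq I$. In physical terms, $\rho_K(G)$ is the unnormalized reduced state on $K^c$ of the filtered tensor $G^{1/2}\mathcal A$. A filter of rank at most $R$ brings the entanglement under $K$ down to at most $\ln R$.

## 4 Low Entanglement Defect Is Necessary and Sufficient for Fitting Tensor

We first explain why a new quantity is needed (Section 4.1). We then state the exact condition (Section 4.2) and show how to evaluate it (Section 4.3).

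### 4.1 Entanglement Spectra Do Not Determine the Error

One might hope to reconcile (1) and (2) by a sharper analysis, or by another entropy. The following rules out both.

**Proposition 1.** *Consider the canonical tree with $N\ge4$, and let $m\in\mathbb N$. There are unit norm tensors $\mathcal A,\mathcal A'$, with axes of length $2m+2$, that have the same entanglement spectrum under every canonical partition and satisfy*

$$E_2(\mathcal A)\le 2/N,\qquad E_S(\mathcal A')\ge1-S/m\quad\text{for all }S\in\mathbb N .$$

*Proof sketch (proof in Appendix A.2).* Each pair of sibling axes is highly entangled with probability $2/N$. In $\mathcal A$ these events coincide, so all can be discarded at once. In $\mathcal A'$ they are disjoint and exhaust the tensor. An auxiliary factor of width two equalizes the spectra. ∎

For every $R\ge2$, an estimate of $E_R$ from the spectra must therefore lose a factor of at least $N/2$ in the worst case.

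### 4.2 Exact Condition for Fitting Tensor

Given operators $G_J$ for the children $J$ of a node $K$, let $G_K^\downarrow$ be their tensor product, extended by the identity on the remaining axis of $K$, if any. For a node without children, $G_K^\downarrow=I$.

**Definition 1.** Let $G=(G_K)_{K\in\mathcal T}$ be filters of rank at most $R$, and put $G_{[N]}:=I$. Set

$$\operatorname{cost}(G):=\sum_{\text{nodes }K}\operatorname{tr}_+\rho_K\big(G_K-G_K^\downarrow\big).$$

The *entanglement defect* of $\mathcal A$ at width $R$ is $ED_R(\mathcal A):=\min_G\operatorname{cost}(G)$.

The term at $K$ measures how much of the reduced state kept at $K$ was not kept by its children. Each term involves one node and its children, and there are no constraints between the filters.

**Theorem 1.** *For every tree, tensor $\mathcal A$ and width $R$,*

$$E_R(\mathcal A)=ED_R(\mathcal A).$$

*That is, the tensor network can generate $\mathcal W$ with $\|\mathcal W-\mathcal A\|\le\epsilon$ if and only if $ED_R(\mathcal A)\le\epsilon^2$.*

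*Proof sketch (proof in Appendix A.3).* A network supplies nested projections, for which only the root term is nonzero. Conversely, arbitrary filters can be replaced by nested projections, from the leaves upward. No replacement increases the accumulated shortfall, measured by $\operatorname{tr}_+$. ∎

If the filters are required to be nested projections, the identity is just the usual description of the best fit. The content of the theorem is that nesting may be violated at a price *linear* in the discrepancy between reduced states. No square root and no dimension factor is lost, and this is what allows evaluation with relative error.

Conditions (1) and (2) both follow from Theorem 1 through standard entropy estimates. Let $h$ be the binary entropy function.

**Corollary 1.** *Consider the canonical tree, let $\|\mathcal A\|=1$, and put $t:=ED_R(\mathcal A)$. Then*

$$t\le\frac{1}{\ln(R+1)}\sum QE(\mathcal A;K),$$

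*where the sum runs over the $2N-3$ distinct nontrivial canonical partitions. If $t\le1/2$, then $QE(\mathcal A;K)\le\ln R+t\ln D_K+h(t)$ for each of them.*

*Proof.* Let $t_K$ be the mass of the spectrum under $K$ beyond its $R$ largest values. Take $G_K$ to project onto $R$ leading left singular vectors (all of them if there are fewer), using one decomposition for both halves of $[N]$. The root term of the cost is $t_{[N/2]}$. Any other term is at most $\operatorname{tr}\rho_K(I-G_K^\downarrow)\le\sum_Jt_J$, with $J$ ranging over the children of $K$. Every value beyond the $R$ largest is at most $1/(R+1)$, so $t_K\ln(R+1)\le QE(\mathcal A;K)$. This proves the first claim.

Theorem 1 and the Eckart–Young theorem give $t_K\le t$. Splitting the spectrum into its $R$ largest values and the rest gives $QE(\mathcal A;K)\le\ln R+t_K\ln D_K+h(t_K)$, which proves the second. ∎

The first claim implies (2). The second implies (1), since $h(t)\le2\sqrt t$.

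### 4.3 Evaluating the Condition

We assume that $\mathcal A$ is given as a tensor network of some width $M$ on $\mathcal T$. This covers every sum of $M$ outer products.

**Theorem 2.** *There is a deterministic algorithm that, given such an $\mathcal A$, a width $R$ and $\eta\in(0,1]$, returns a tensor network $\mathcal W\in\mathrm{TN}_R$ and the number $Q=\|\mathcal A-\mathcal W\|^2$, with*

$$ED_R(\mathcal A)\le Q\le(1+\eta)\,ED_R(\mathcal A).$$

*On a tree of arity $b$, it runs in time $(DM)^{O(b)}\,(NR/\eta)^{O(bR^2/\eta^2)}$.*

*Proof sketch (proof in Appendix A.4).* Shrinkage reduces the width of the target to $S=O(R/\eta^2)$. Up to a common additive constant, it changes the squared error of every width $R$ network by a factor $1\pm O(\eta)$. At each node, the reduced state kept by an optimal network has rank at most $R$ and lies within $O(E_R)$ of the full reduced state. Such matrices admit a net of precision $\Theta(\eta E_R/N)$ whose size does not depend on $E_R$. A dynamic program stores one subnetwork per net point. By the estimates behind Theorem 1, the discretization errors at most add up. ∎

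Thus $Q\le\epsilon^2$ is sufficient for fitting $\mathcal A$ to within $\epsilon$, and $Q\le(1+\eta)\epsilon^2$ is necessary. Both statements concern the same width, and one run settles them for all $\epsilon$.

## 5 Low Entanglement Defect Is Necessary and Sufficient for Accurate Prediction

We recall the classification setting of [1]. An instance consists of feature vectors $\mathbf x^{(1)},\dots,\mathbf x^{(N)}$ of norm at most one, and has a label $y\in\{\pm1\}$. The network outputs $\langle\otimes_n\mathbf x^{(n)},\mathcal W\rangle$. Under a norm constraint $\|\mathcal W\|\le B\le1$, its population hinge loss is $1-\langle\mathcal D_{\rm pop},\mathcal W\rangle$, where

$$\mathcal D_{\rm pop}:=\mathbb E\big[y\cdot\otimes_n\mathbf x^{(n)}\big].$$

Let $\mathcal D_{\rm emp}$ be the corresponding average over $M$ independent samples, and let a hat denote normalization. Assuming $\mathcal D_{\rm pop}\ne0$, the *suboptimality in achievable accuracy* is

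$$\operatorname{SubOpt}:=\min_{0\ne\mathcal W\in\mathrm{TN}_R}\big\|\hat{\mathcal W}-\hat{\mathcal D}_{\rm pop}\big\|.$$

Put $\psi(\epsilon):=\epsilon^2-\epsilon^4/4$, which is increasing on $[0,\sqrt2]$.

**Corollary 2.** *For every $\epsilon\in[0,\sqrt2]$,*

$$\operatorname{SubOpt}\le\epsilon\iff ED_R(\hat{\mathcal D}_{\rm pop})\le\psi(\epsilon).$$

*Moreover, let $\gamma,\delta\in(0,1/2)$, and suppose that*

$$M\ge\frac{4\big(1+\sqrt{2\ln(1/\delta)}\big)^2}{\gamma^2\|\mathcal D_{\rm pop}\|^2}.$$

*Let $Q$ be the output of Theorem 2 on $\hat{\mathcal D}_{\rm emp}$. With probability at least $1-\delta$, for all $\epsilon\in[\gamma,\sqrt2-\gamma]$:*

$$Q\le\psi(\epsilon-\gamma)\ \Rightarrow\ \operatorname{SubOpt}\le\epsilon,\qquad Q>(1+\eta)\,\psi(\epsilon+\gamma)\ \Rightarrow\ \operatorname{SubOpt}>\epsilon .$$

*Proof.* Let $c\ge0$ be the largest inner product between $\hat{\mathcal D}_{\rm pop}$ and a unit tensor in $\mathrm{TN}_R$. Then $\operatorname{SubOpt}^2=2-2c$ and $E_R(\hat{\mathcal D}_{\rm pop})=1-c^2=\psi(\operatorname{SubOpt})$. Theorem 1 gives the first claim.

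The variable $\|\mathcal D_{\rm emp}-\mathcal D_{\rm pop}\|$ has mean at most $M^{-1/2}$, and changes by at most $2/M$ when one sample is replaced. By McDiarmid's inequality, it is at most $\gamma\|\mathcal D_{\rm pop}\|/2$ with probability at least $1-\delta$. On this event $\mathcal D_{\rm emp}\neq0$ and $\|\hat{\mathcal D}_{\rm emp}-\hat{\mathcal D}_{\rm pop}\|\le\gamma$. Distance to a set is 1-Lipschitz, so the empirical suboptimality $s$ is within $\gamma$ of $\operatorname{SubOpt}$. Theorem 2 gives $\psi(s)\le Q\le(1+\eta)\psi(s)$, and both implications follow. ∎

The two empirical thresholds converge to each other as $\eta,\gamma\to0$. Neither involves the number of features or their dimension.

## 6 Bounded Width and Arity Are Necessary for Efficient Evaluation

Theorem 2 has both $R$ and $b$ in its exponent. We show that a running time polynomial in either one would imply P = NP.

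**Theorem 3.** *Let $\mathcal A$ be given as a sum of outer products of integer vectors.*

1. *Consider the canonical tree, with $R$ part of the input. For every constant $\kappa\ge1$, it is NP-hard to compute $Q$ with $E_R(\mathcal A)\le Q\le\kappa E_R(\mathcal A)$.*
2. *Consider the Tucker format. Fix $R\le S$ such that $k:=S/(S+1-R)$ is an integer and $k\ge4$. For every $\kappa\in[1,k)$, it is NP-hard to compute $Q$ with $E_S(\mathcal A)\le Q\le\kappa E_R(\mathcal A)$.*

*Proof sketch (proof in Appendix A.5).* We reduce from hypergraph vertex cover. Vertices become orthonormal outer products. Hyperedges become axes whose rank exceeds the width by one. Repeating each such axis many times forces a good fit to lose almost all of some vertex in every hyperedge. ∎

Shrinkage achieves the factor $(S+1)/(S+1-R)$ on every tree (Lemma 3(a)). Part 2 shows that this trade-off of [4] is optimal for general trees, up to replacing $S+1$ by $S$ in the numerator. In particular, no factor below $R$ is attainable at width $R\ge4$. On trees of bounded arity, Theorem 2 attains $1+\eta$.

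## 7 Conclusion

### 7.1 Summary

Entanglement spectra under canonical partitions determine the error of a locally connected tensor network only up to a factor of order $N$. The entanglement defect determines it exactly. For fixed width, the defect can be evaluated to any fixed relative precision in polynomial time. This gives matching necessary and sufficient conditions for accurate prediction.

### 7.2 Limitations and Future Work

**Running time.** The exponent in Theorem 2 is far too large for practical widths, whereas (1) and (2) are cheap to check. We do not know whether time $f(R,\eta)\cdot\mathrm{poly}(N,D,M)$ is possible on the canonical tree. We have not analyzed finite precision arithmetic.

**Learning setting.** Section 5 inherits the assumptions of [1]: polynomial non-linearity, a norm constraint that makes the hinge loss linear, and a sample size that scales with $\|\mathcal D_{\rm pop}\|^{-2}$.

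### 7.3 Outlook

Proposition 1 shows that it matters whether the entanglement at different locations comes from the same part of the data. Methods that arrange features by scoring one partition at a time cannot see this. Every choice of filters gives an upper bound on the error, so the cost in Definition 1 may offer a better score.

## A Deferred Proofs

### A.1 Useful Lemmas

All projections are orthogonal. Recursively, call a projection $P_K$ at $K\in\mathcal T$ *admissible* if it has rank at most $R$ and $P_K\preceq P_K^\downarrow$ for some admissible projections at the children of $K$. We use three elementary facts.

- **(F1)** If the projections at the children of the root are admissible, then the range of $P_{[N]}^\downarrow$ lies in $\mathrm{TN}_R$. Indeed, a tensor in this range is fixed by a projection of rank at most $R$ at every $K\in\mathcal T$.
- **(F2)** Let $\mathcal W\in\mathrm{TN}_R$, and let $P_K$ project onto the column space of $[\![\mathcal W;K]\!]$. Then $P_K^\downarrow\mathcal W=\mathcal W$ at every node. Hence $P_K\preceq P_K^\downarrow$ for all $K\in\mathcal T$.
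- **(F3)** For matrices, $|\langle X,Y\rangle|\le\|X\|_{op}\sqrt{\operatorname{rank}Y}\,\|Y\|$.

**Lemma 1.** *Let $G_J,P_J$ be filters at the children $J$ of a node $K$. Then*

$$\operatorname{tr}_+\rho_K\big(G_K^\downarrow-P_K^\downarrow\big)\le\sum_J\operatorname{tr}_+\rho_J(G_J-P_J).$$

*Proof.* Changing one factor at a time gives $G_K^\downarrow-P_K^\downarrow=\sum_J(G_J-P_J)\otimes C_J$, where $C_J$ is a filter on $K\setminus J$. For any filter $Q$ on $K^c$,

$$\operatorname{tr}\big[Q\,\rho_K((G_J-P_J)\otimes C_J)\big]=\big\langle\mathcal A,((G_J-P_J)\otimes C_J\otimes Q)\mathcal A\big\rangle=\operatorname{tr}\big[(C_J\otimes Q)\,\rho_J(G_J-P_J)\big].$$

Since $C_J\otimes Q$ is a filter, this is at most $\operatorname{tr}_+\rho_J(G_J-P_J)$. Sum over $J$ and maximize over $Q$. ∎

**Lemma 2.** *Let $C$ be a matrix, and let $X\succeq0$ have rank at most $R$ and the same size as $C^\top C$. One can compute a projection $P$ of rank at most $R$, with range inside the column space of $C$, such that*

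$$\operatorname{tr}_+(X-C^\top PC)\le\operatorname{tr}_+(X-C^\top C).$$

*Proof.* We use Douglas's factorization [6]. Write $X=F^\top F$, where $F$ has $R$ rows, and set

$$\Delta:=(X-C^\top C)_+,\qquad Z:=\begin{pmatrix}C\\ \Delta^{1/2}\end{pmatrix}.$$

Then $F^\top F\preceq Z^\top Z$. With $\dagger$ denoting the pseudoinverse, it follows that $F=(FZ^\dagger)Z$ and $\|FZ^\dagger\|_{op}\le1$. Split $FZ^\dagger=(U\ \ V)$, where $U=F(Z^\top Z)^\dagger C^\top$.

Let $P$ project onto the column space of $U^\top$. This space has dimension at most $R$ and lies in the column space of $C$. Since $UP=U$,

$$F=(U\ \ V)\begin{pmatrix}PC\\ \Delta^{1/2}\end{pmatrix}.$$

Therefore $X\preceq C^\top PC+\Delta$, and $\operatorname{tr}_+(X-C^\top PC)\le\operatorname{tr}\Delta$. ∎

The construction in the next lemma and part (a) are from [4]. We include the proof for our class of trees. Part (b) replaces their bound $\sqrt\theta\,\|\mathcal A\|\|\mathcal W\|$ by one that vanishes with the error.

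**Lemma 3.** *Let $S\ge R$ and $\theta:=R/(S+1)$. There are $\mathcal B\in\mathrm{TN}_S$ and $\Gamma\ge0$, with $\|\mathcal B\|\le\|\mathcal A\|$, such that:*

*(a) $\|\mathcal A-\mathcal B\|^2\le\Gamma\le E_R(\mathcal A)/(1-\theta)$;*

*(b) $|\langle\mathcal A-\mathcal B,\mathcal W\rangle|\le\sqrt{\theta\Gamma}\,\big(\sqrt\Gamma+\|\mathcal A-\mathcal W\|\big)$ for every $\mathcal W\in\mathrm{TN}_R$.*

*If $\mathcal A$ is given as a network of width $M$, both can be computed in time $(NDM)^{O(b)}$.*

*Proof.* List $\mathcal T$ as $K_1,\dots,K_q$, with every set after its subsets. Then an operator on $K_j$, for $j<i$, acts on one side of the partition $(K_i,K_i^c)$, and cannot increase rank under it.

Put $\mathcal A_0:=\mathcal A$. At step $i$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the spectrum of $\mathcal A_{i-1}$ under $K_i$, padded with zeros, and let $u_j$ be the left singular vectors. Set $\delta_i:=\lambda_{S+1}$ and

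$$T_i:=\sum_{j:\lambda_j>\delta_i}\sqrt{1-\delta_i/\lambda_j}\;u_ju_j^\top,\qquad U_i:=(I-T_i^2)^{1/2},\qquad\mathcal A_i:=T_i\mathcal A_{i-1}.$$

The spectrum of $U_i\mathcal A_{i-1}$ under $K_i$ is $(\min\{\lambda_j,\delta_i\})_j$. Hence $\ell_i:=\|U_i\mathcal A_{i-1}\|^2\ge(S+1)\delta_i$, that is, $R\delta_i\le\theta\ell_i$.

Define $\Gamma:=\sum_i\ell_i$ and $\mathcal B:=T_1\cdots T_q\mathcal A_q$. Each $T_i$ has rank at most $S$, so $\mathcal B\in\mathrm{TN}_S$. Also $\|\mathcal B\|\le\|\mathcal A_q\|\le\|\mathcal A\|$.

For any tensor $\mathcal X$, write $\mathcal X_i:=T_i\cdots T_1\mathcal X$. Then $\langle\mathcal B,\mathcal X\rangle=\langle\mathcal A_q,\mathcal X_q\rangle$. Telescoping $T_i^2+U_i^2=I$ gives

$$\langle\mathcal X,\mathcal Y\rangle-\langle\mathcal X_q,\mathcal Y_q\rangle=\sum_i\langle U_i\mathcal X_{i-1},U_i\mathcal Y_{i-1}\rangle.\tag{3}$$

In particular,

$$\|\mathcal A-\mathcal B\|^2=\|\mathcal A\|^2-2\|\mathcal A_q\|^2+\|\mathcal B\|^2\le\|\mathcal A\|^2-\|\mathcal A_q\|^2=\Gamma.$$

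Now let $\mathcal W\in\mathrm{TN}_R$. The tensor $U_i\mathcal W_{i-1}$ has rank at most $R$ under $K_i$. By (3) and the Eckart–Young theorem,

$$\|\mathcal A-\mathcal W\|^2\ge\sum_i\|U_i\mathcal A_{i-1}-U_i\mathcal W_{i-1}\|^2\ge\sum_i(\ell_i-R\delta_i)\ge(1-\theta)\Gamma.\tag{4}$$

This proves (a). By (3), (F3) and the Cauchy–Schwarz inequality,

$$|\langle\mathcal A-\mathcal B,\mathcal W\rangle|\le\sum_i\sqrt{R\delta_i}\,\|U_i\mathcal W_{i-1}\|\le\sqrt{\theta\Gamma}\,\Big(\sum_i\|U_i\mathcal W_{i-1}\|^2\Big)^{1/2}.$$

The triangle inequality and the first inequality in (4) bound the last factor by $\sqrt\Gamma+\|\mathcal A-\mathcal W\|$. This proves (b).

For the running time, orthogonalize the network toward the edge $K_i$ as in [9]. Step $i$ then changes only a matrix of size at most $M\times M$ on that edge. The range of $T_i$ lies in the tensor product of the ranges at its children and the remaining axis. Bases of these nested ranges therefore define a network for $\mathcal A_q$. Inserting the matrix of each $T_i$ on its edge gives a network for $\mathcal B$. ∎

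**Lemma 4.** *Let $Y\succeq0$ have size $r\times r$, with $r,R\le S$. Let $\Lambda>0$ and $\xi\in(0,1]$. One can list at most $(97RS/\xi)^{RS}$ positive semidefinite matrices of rank at most $R$ such that every $X$ with*

$$0\preceq X\preceq Y,\qquad\operatorname{rank}X\le R,\qquad\operatorname{tr}(Y-X)\le\Lambda$$

*is within $\xi\Lambda$ of a listed matrix in trace norm.*

*Proof.* Rescale so that $\Lambda=1$, and diagonalize $Y$. Split the coordinates into the $a$ with eigenvalue above $3$ and the rest:

$$Y=\begin{pmatrix}Y_1&0\\0&Y_3\end{pmatrix},\qquad X=\begin{pmatrix}X_1&X_2\\X_2^\top&X_3\end{pmatrix}.$$

From $0\preceq Y-X\preceq I$ we get $\|Y_1-X_1\|_{op}\le1$, $\|X_2\|_{op}\le1$ and $X_1\succeq2I$. Thus $a\le R$, or else no such $X$ exists. The Schur complement of $X_1$ is positive semidefinite, has rank at most $R-a$, and is at most $3I$. Hence

$$X_3=X_2^\top X_1^{-1}X_2+FF^\top\tag{5}$$

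for some $F$ with $R-a$ columns and $\|F\|_{op}\le2$.

The matrices $Y_1-X_1$, $X_2$ and $F$ together have at most $ar+(r-a)(R-a)\le RS$ entries, all in $[-2,2]$. Put $t:=\xi/(24R)$. Enumerate all choices of these entries among the multiples of $t/S$ in $[-2,2]$. Keep those for which the first block $\tilde X_1$ is symmetric and $\tilde X_1\succeq I$, and complete each by (5). Every resulting matrix $\tilde X$ is positive semidefinite of rank at most $R$. There are at most $(4S/t+1)^{RS}\le(97RS/\xi)^{RS}$ of them.

Rounding the parameters of $X$ toward zero changes each of the three matrices by at most $t$ in spectral norm, so it gives a listed $\tilde X$. We have $\|\tilde X_1^{-1}\|_{op}\le1$, $\|\tilde X_1^{-1}-X_1^{-1}\|_{op}\le t$ and $\|\tilde X_2\|_{op}\le2$. Each term on the right of (5) therefore changes by at most $5t$, and $\|\tilde X-X\|_{op}\le12t$. The difference has rank at most $2R$, so $\|\tilde X-X\|_1\le24Rt=\xi$. ∎

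### A.2 Proof of Proposition 1

Group the axes into $n=N/2$ sibling pairs. With $e_0,\dots,e_m$ the standard basis of $\mathbb R^{m+1}$, put $o:=e_0\otimes e_0$ and $\phi_m:=m^{-1/2}\sum_{j=1}^me_j\otimes e_j$. Define the unit tensors

$$\mathcal U_m:=\sqrt{1-\tfrac1n}\;o^{\otimes n}+\sqrt{\tfrac1n}\;\phi_m^{\otimes n},\qquad\mathcal V_m:=\frac1{\sqrt n}\sum_{i=1}^no^{\otimes(i-1)}\otimes\phi_m\otimes o^{\otimes(n-i)}.$$

Under a singleton, both have the same spectrum: $1-1/n$ once and $1/(nm)$ with multiplicity $m$. Every other canonical set is a union of pairs. Under such a set the nonzero spectrum of either tensor does not depend on $m$, because changing $m$ applies an isometry to $\operatorname{span}\{o,\phi_m\}$ in each pair.

Let $\boxtimes$ be the axis-wise Kronecker product, under which spectra multiply. Set

$$\mathcal A:=\mathcal U_m\boxtimes\mathcal V_1,\qquad\mathcal A':=\mathcal V_m\boxtimes\mathcal U_1.$$

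By the preceding paragraph, their spectra agree under all canonical partitions.

We have $\mathcal V_1\in\mathrm{TN}_2$. Hence $\sqrt{1-1/n}\;o^{\otimes n}\boxtimes\mathcal V_1$ lies in $\mathrm{TN}_2$, and its squared distance from $\mathcal A$ is $1/n=2/N$.

For $\mathcal A'$, let $\Pi_i$ act on the first Kronecker factor of every axis. It projects onto $e_0^\perp$ at the two axes of pair $i$, and onto $e_0$ elsewhere. The $\Pi_i$ are mutually orthogonal, and $\mathcal A'=\sum_i\Pi_i\mathcal A'$. Under $\{2i\}$, the tensor $\Pi_i\mathcal A'$ has spectral norm at most $(nm)^{-1/2}$. Being a product of single-axis operators, $\Pi_i$ does not increase ranks. For a unit $\mathcal W\in\mathrm{TN}_S$, (F3) thus gives

$$|\langle\mathcal A',\mathcal W\rangle|\le\sum_i|\langle\Pi_i\mathcal A',\Pi_i\mathcal W\rangle|\le\sqrt{\frac S{nm}}\sum_i\|\Pi_i\mathcal W\|\le\sqrt{\frac Sm}.$$

Hence $E_S(\mathcal A')\ge1-S/m$. ∎

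### A.3 Proof of Theorem 1

Let $\mathcal W$ attain $E_R(\mathcal A)$, and take as filters the projections of (F2). Every term of the cost other than the root's vanishes. The root term is $\|\mathcal A-P_{[N]}^\downarrow\mathcal A\|^2$. This is at most $\|\mathcal A-\mathcal W\|^2$, because $\mathcal W$ lies in the range of $P_{[N]}^\downarrow$. So $ED_R(\mathcal A)\le E_R(\mathcal A)$.

Conversely, fix filters $G$ of rank at most $R$. Let $c_K$ be the term of $\operatorname{cost}(G)$ at $K$, and let $s_K$ be the sum of $c_J$ over all nodes $J\subseteq K$. We construct admissible projections, from the leaves upward, such that

$$\operatorname{tr}_+\rho_K(G_K-P_K)\le s_K\quad\text{for all }K\in\mathcal T.\tag{6}$$

Suppose this has been done for the children $J$ of a node $K$. Subadditivity and Lemma 1 give

$$\operatorname{tr}_+\rho_K(G_K-P_K^\downarrow)\le c_K+\operatorname{tr}_+\rho_K(G_K^\downarrow-P_K^\downarrow)\le c_K+\sum_Js_J=s_K.\tag{7}$$

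If $K\in\mathcal T$, apply Lemma 2 with $X=\rho_K(G_K)$ and $C=P_K^\downarrow[\![\mathcal A;K]\!]$. The resulting projection $P_K$ satisfies $P_K\preceq P_K^\downarrow$, so it is admissible. Moreover $C^\top C=\rho_K(P_K^\downarrow)$ and $C^\top P_KC=\rho_K(P_K)$. Thus (7) implies (6).

At the root, (7) reads $\|\mathcal A-P_{[N]}^\downarrow\mathcal A\|^2\le\operatorname{cost}(G)$. By (F1), $E_R(\mathcal A)\le\operatorname{cost}(G)$. ∎

### A.4 Proof of Theorem 2

Write $E:=E_R(\mathcal A)$, which equals $ED_R(\mathcal A)$ by Theorem 1.

**Step 1: finding the scale.** Lemma 3(a) with $S=R$ gives a number $\Gamma_0$ with $E\le\Gamma_0\le(R+1)E$. If $\Gamma_0=0$, the lemma has produced an exact fit, which we return. Otherwise set

$$\Lambda:=2\Gamma_0,\qquad\xi:=\frac{\eta}{32N(R+1)},\qquad S:=\lceil4096R/\eta^2\rceil .$$

**Step 2: compression.** Apply Lemma 3 with this $S$ to obtain $\mathcal B$ and $\Gamma$. Here $\sqrt\theta\le\eta/64$ and $\Gamma\le2E$. Let $\mathcal W\in\mathrm{TN}_R$ and $d:=\|\mathcal A-\mathcal W\|$. Since $E\le d^2$, part (b) gives

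$$|\langle\mathcal A-\mathcal B,\mathcal W\rangle|\le(2+\sqrt2)\sqrt\theta\,d^2\le\eta d^2/16.$$

Put $c:=\|\mathcal A\|^2-\|\mathcal B\|^2\ge0$. Then $\|\mathcal B-\mathcal W\|^2+c=d^2+2\langle\mathcal A-\mathcal B,\mathcal W\rangle$, so

$$(1-\tfrac\eta8)\|\mathcal A-\mathcal W\|^2\le\|\mathcal B-\mathcal W\|^2+c\le(1+\tfrac\eta8)\|\mathcal A-\mathcal W\|^2.\tag{8}$$

In particular,

$$E_R(\mathcal B)+c\le(1+\tfrac\eta8)E\le\Lambda.\tag{9}$$

**Step 3: dynamic program.** From now on, $\rho_K$ refers to $\mathcal B$. For $K\in\mathcal T$, every $\rho_K(\cdot)$ is supported on the row space of $[\![\mathcal B;K]\!]$, which has dimension at most $S$. On this space, apply Lemma 4 with $Y=\rho_K(I)$ to obtain a list $\mathcal N_K$.

Proceeding from the leaves upward, we store one admissible projection $P_K[X]$ for each $X\in\mathcal N_K$:

1. Among all choices of one stored projection per child, take one that minimizes $\operatorname{tr}_+(X-\rho_K(P_K^\downarrow))$.
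2. Let $P_K[X]$ be the projection given by Lemma 2 for $X$ and $C=P_K^\downarrow[\![\mathcal B;K]\!]$.

At the root, take the choice that minimizes $\|\mathcal B-P_{[N]}^\downarrow\mathcal B\|^2$, and return $\mathcal W:=P_{[N]}^\downarrow\mathcal B$. By (F1), $\mathcal W\in\mathrm{TN}_R$.

**Step 4: correctness.** Let $\mathcal W^*$ attain $E_R(\mathcal B)$, and let $G_K$ be its projections from (F2). Since $G_K\mathcal W^*=\mathcal W^*$, (9) gives

$$\operatorname{tr}\rho_K(I-G_K)=\|\mathcal B-G_K\mathcal B\|^2\le\|\mathcal B-\mathcal W^*\|^2\le\Lambda .$$

By Lemma 4, some $X_K\in\mathcal N_K$ satisfies $\|X_K-\rho_K(G_K)\|_1\le\xi\Lambda$. Put $\Pi_K:=P_K[X_K]$ and $z_K:=\operatorname{tr}_+\rho_K(G_K-\Pi_K)$.

The projections $\Pi_J$ at the children of $K$ were among the choices examined for $X_K$. Therefore

$$\begin{aligned}z_K&\le\xi\Lambda+\operatorname{tr}_+\big(X_K-\rho_K(\Pi_K)\big)\\&\le\xi\Lambda+\operatorname{tr}_+\big(X_K-\rho_K(\Pi_K^\downarrow)\big)\\&\le2\xi\Lambda+\operatorname{tr}_+\rho_K\big(G_K^\downarrow-\Pi_K^\downarrow\big)\\&\le2\xi\Lambda+\sum_Jz_J .\end{aligned}$$

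The second line uses Lemma 2 and the minimizing choice. The third uses $G_K\preceq G_K^\downarrow$, and the fourth is Lemma 1.

By induction, the sum of $z_J$ over the children of the root is at most $2\xi\Lambda|\mathcal T|\le4N\xi\Lambda\le\eta E/4$. Lemma 1 at the root now yields

$$\|\mathcal B-\mathcal W\|^2\le\rho_{[N]}\big(I-\Pi_{[N]}^\downarrow\big)\le\rho_{[N]}\big(I-G_{[N]}^\downarrow\big)+\frac{\eta E}4\le E_R(\mathcal B)+\frac{\eta E}4 .$$

Combining this with (8) and (9),

$$\|\mathcal A-\mathcal W\|^2\le\frac{1+3\eta/8}{1-\eta/8}\,E\le(1+\eta)E .$$

**Step 5: running time.** Orthogonalize the network for $\mathcal B$, obtaining nested orthonormal bases $V_K$ of the column spaces of $[\![\mathcal B;K]\!]$. Write a stored projection as $OO^\top$, where $O$ has orthonormal columns. We represent it by pointers to the chosen entries at its children, the coordinates of $O$ in their bases, and the matrix $O^\top V_K$, of size at most $R\times S$.

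Contracting the children's matrices with the tensor of $\mathcal B$ at node $K$ gives $C$ in orthonormal coordinates, as a matrix of size at most $DR^b\times S$. Every operation in Step 3 thus takes time $(DS)^{O(b)}$. Each list has size at most

$$(97RS/\xi)^{RS}=(NR/\eta)^{O(R^2/\eta^2)},$$

and each node examines at most the $(b+1)$'th power of this many combinations. Following the pointers gives a width $R$ network for $\mathcal W$, and $Q$ is computed by contraction. The stated bound follows. ∎

### A.5 Proof of Theorem 3

We use [10, Theorem 1.6]: for every $k\ge4$ and $\zeta>0$, it is NP-hard to approximate the minimum weight of a vertex cover in a weighted $k$-uniform hypergraph within a factor $k-\zeta$.

Weights can be removed in the standard way. Compute a $k$-approximation $u$ of the optimum, cap the weights at $2u$, and round them up to positive multiples of $\zeta u/(k|V|)$, where $V$ is the vertex set. This changes the optimum by a factor of at most $1+\zeta$, and after rescaling the weights are polynomially bounded integers. Then replace each vertex by that many copies, and each edge by all corresponding edges on the copies.

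So let $H$ be an unweighted $k$-uniform hypergraph with $n$ vertices, none isolated, and minimum cover size $\tau$. Fix $s\ge1$, and put $S=ks$ and $R=S+1-s$. By taking at least $s$ disjoint copies of $H$, we may assume that $\tau$, and hence $n$, exceeds any given constant. Let $\mathcal F$ be the family of unions of $s$ pairwise disjoint edges. Each member has $S$ vertices, and every vertex lies in some member.

**Construction.** Set $p:=n$ for the canonical tree and $p:=0$ for the Tucker format. For each $f\in\mathcal F$ and $t\in[n]$, create two sibling axes:

- a *test axis*, whose basis is indexed by a blank symbol, the $S$ vertices of $f$, and $p$ padding symbols;
- a *partner axis*, whose basis is indexed by the blank and the padding symbols.

Add axes carrying only the blank until $N$ is a power of two. Define the following standard basis tensors, each blank wherever not specified:

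- $\mathcal X_v$ has symbol $v$ on every test axis $(f,t)$ with $v\in f$;
- $\mathcal Y_{f,t,j}$ has padding symbol $j$ on both axes of the pair $(f,t)$;
- $\mathcal Y_0$ is blank everywhere.

These tensors are orthonormal. Set

$$\mathcal A:=\sum_v\mathcal X_v+n\Big(\mathcal Y_0+\sum_{f,t,j}\mathcal Y_{f,t,j}\Big).$$

Its description size and its norm are polynomial in $n$. We claim that, for large $n$,

$$(1-1/n)^2(\tau-S)\le E_{S+p}(\mathcal A)\le E_{R+p}(\mathcal A)\le\tau.\tag{10}$$

**Upper bound.** Delete from $\mathcal A$ the terms $\mathcal X_v$ of a minimum cover, at squared distance $\tau$. The cover meets every $f\in\mathcal F$ in at least $s$ vertices. Each axis therefore uses at most $1+(S-s)+p=R+p$ symbols. This settles the Tucker format.

In the canonical tree, any set other than a singleton is a union of sibling pairs. Under it, the $\mathcal X$ terms have total rank at most $n$. The $\mathcal Y$ terms have total rank at most $2$, since each is blank on one whole side. The rank is thus at most $n+2\le R+p$.

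**Lower bound.** Let $\mathcal W$ attain $E_{S+p}(\mathcal A)$. Then $\|\mathcal A-\mathcal W\|^2\le\tau\le n$. Also $\|\mathcal W\|\le\|\mathcal A\|$, because $\mathcal W$ is the projection of $\mathcal A$ onto its span.

A test axis $(f,t)$ has length $S+p+1$. So some unit vector $u_{f,t}$ is orthogonal to the column space of $\mathcal W$ under that axis. For each blank or padding symbol $j$, the corresponding matrix of $\mathcal A$ has a column equal to $ne_j$, namely the one with $j$ on the partner axis and blanks elsewhere. No $\mathcal X_v$ contributes to this column, since $\mathcal X_v$ is non-blank on at least two test axes. Summing over these symbols,

$$n^2\sum_ju_{f,t}(j)^2\le\|\mathcal A-\mathcal W\|^2\le n .$$

Hence $\sum_{v\in f}u_{f,t}(v)^2\ge1/2$. For each $f$ we may therefore choose $v\in f$ with $\sum_tu_{f,t}(v)^2\ge n/(2S)$.

The tensor $\mathcal W$ is fixed by the projections $I-u_{f,t}u_{f,t}^\top$, which act on distinct axes. For the chosen $v$ and large $n$,

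$$|\langle\mathcal W,\mathcal X_v\rangle|\le\|\mathcal A\|\prod_t\sqrt{1-u_{f,t}(v)^2}\le\|\mathcal A\|\,e^{-n/(4S)}\le1/n .$$

Let $C$ be the set of chosen vertices. Bessel's inequality gives $\|\mathcal A-\mathcal W\|^2\ge(1-1/n)^2|C|$.

The set $C$ meets every member of $\mathcal F$. A maximal matching among the edges missing $C$ thus has fewer than $s$ edges, and adding its vertices to $C$ gives a cover. So $|C|\ge\tau-S$, which proves (10).

**Conclusion.** Suppose $E_{S+p}(\mathcal A)\le Q\le\kappa E_{R+p}(\mathcal A)$ with $\kappa<k$. By (10), once $\tau$ is large enough, $Q$ approximates $\tau$ within a constant factor smaller than $k$. Computing $Q$ is therefore NP-hard.

For part 1, take any $k>\max\{\kappa,3\}$ and $s=1$, so that both widths equal $k+n$. For part 2, take $p=0$ and $s=S+1-R$. ∎
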